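# Sharp Polynomial-Time Limits of Batch Scheduling in Sample-averaged Q-learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** At step $t$, sample-averaged Q-learning draws a state-action pair and averages $B_t$ rewards and next states generated from it. In the tabular theory, the batch schedule changes only a constant in the asymptotic variance. We show that under linear function approximation it determines the rate attainable by any efficient method. Assume only that $Q^*$ is linear in $d$ features and that the sampling distribution is concentrable. Sort the batch sizes as $B_{(1)}\ge\dots\ge B_{(T)}$ and put $B_{(T+1)}=1$. For every schedule whose total size $N$ is polynomial in $d$, the best polynomial-time error is

$$\mathcal E=\max_{d\le m\le T+1}\frac{d}{m\sqrt{B_{(m)}}},$$

up to arbitrarily small powers of $d$ and factors depending on coverage, horizon and parameter scale. The same formula governs confidence interval length, Q-function error and policy suboptimality. The upper bound is unconditional. The lower bound assumes subexponential hardness of learning parity with noise. Thus accuracy $\epsilon$ requires batches of size about $\epsilon^{-2}$, although batches of size two suffice with unlimited computation. Constant and polynomially growing schedules cannot beat $(d/N)^{1/3}$, whereas the tuning-free schedule $1,2,1,4,1,2,1,8,\dots$ attains $\sqrt{d/N}$.

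## I. Introduction

Reinforcement learning (RL) methods are more useful when their value estimates come with confidence intervals. Panda, Liu and Xiang [1] develop such intervals for sample-averaged Q-learning, which uses a batch of $B_t=B\lceil t^\beta\rceil$ transitions from one sampled state-action pair in each update. They compare schedules experimentally, and they name linear function approximation (LFA) as a direction for future work.

The tabular theory does not explain why one should batch at all. Each schedule in [1] has rate $N^{-1/2}$ in the total sample size $N=\sum_tB_t$. Its variance multiplier $NT^{-2}\sum_tB_t^{-1}$ is at least one by the Cauchy–Schwarz inequality, so single samples are asymptotically as good as any batch.

This paper asks what a batch provides that the same number of separate samples does not, and how batches should then be scheduled. Under LFA, batches make the problem computationally tractable, and the contribution of each schedule can be quantified. Our contributions are the following.

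1. We prove a computational lower bound for every batch schedule. It applies to all polynomial-time procedures, including those that store and reuse the individual samples. It holds for every discount factor, under exact realizability and coverage of all policies.
2. We match this bound with a linear program that returns an estimate, a policy and a finite-sample confidence interval.
3. We solve the resulting scheduling problem. Every schedule $B\lceil t^\beta\rceil$ has a suboptimal exponent. Giving each dyadic batch size an equal share of the samples is optimal up to a logarithm.

Section II reviews earlier work and Section III describes the model. Section IV states the two theorems, and Section V compares schedules. The appendix contains the proofs.

## II. Related Works

*Inference for Q-learning.* Li et al. [2] prove a functional central limit theorem (FCLT) for averaged Q-learning. Sample-averaged versions appear in [1], [3], and Rubtsov et al. [4] give Gaussian approximation rates. These results concern tabular problems.

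*Learning under realizability.* Chen and Jiang [5] asked whether realizability and concentrability suffice for learning from single transitions. Foster et al. [6] showed that they do not, when concentrability is measured from a fixed initial distribution. Xie and Jiang [7] obtain polynomial sample complexity under stronger coverage, by enumerating the function class. With two next states per pair, the squared Bellman residual has an unbiased estimate [8], but it is not convex.

*Computational hardness.* Kane et al. [9] prove hardness for linear optimal value functions when no covering distribution is available. Cryptographic barriers to exploration appear in [10], [11]. Like [9], we make the last layer of the hard instance too faint to observe.

*Linear programming.* Our upper bound adapts approximate linear programming and constraint sampling, as analyzed by de Farias and Van Roy [12], [13], to constraints with unequal noise. Related convex formulations appear in [14], [15]. Inner-batch subgradient methods are studied in [16].

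*Tools.* We use the inner-product protocol of Aaronson and Wigderson [17], which Abboud, Rubinstein and Williams [18] turned into a maximum of inner products. Deriving hardness from a simple representation of decryption is a standard approach in learning theory [19]. We also use moment matching [20] and the conversion of biased bits into other observations [21]. Equal spending across dyadic scales is familiar from restart strategies [22] and multilevel Monte Carlo [23].

Our work differs from these in treating the batch schedule as the resource and determining its value. To our knowledge, neither the $\epsilon^{-2}$ threshold nor the characterization over all schedules was known.

## III. Problem Setup

Consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The optimal function $Q^*$ is the fixed point of

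$$\mathcal TQ(s,a)=\mathbb E\big[R+\gamma\max_{a'}Q(S',a')\mid s,a\big].$$

We use the sampling model of [1]. For $t=1,\dots,T$, the pairs $Z_t=(S_t,A_t)$ are drawn independently from a known distribution $\mu$. Given $Z_t$, we observe $B_t$ independent outcomes $(R_{t,i},S'_{t,i})$. The schedule $(B_t)$ is deterministic, and $N=\sum_tB_t$.

Given known features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, write $Q_\theta=\phi^\top\theta$ and $\bar\phi=\mathbb E_\mu\phi$. Define the residuals

$$\rho_\theta=\mathcal TQ_\theta-Q_\theta,\qquad \rho_{t,i}(\theta)=R_{t,i}+\gamma\max_aQ_\theta(S'_{t,i},a)-Q_\theta(Z_t),\qquad \hat\rho_t=\frac1{B_t}\sum_i\rho_{t,i}.$$

The target of inference is $J^*=\mathbb E_\mu Q^*$. We measure the errors of a number $\hat J$, a function $\hat Q$ and a deterministic policy $\hat\pi$ by

$$|\hat J-J^*|,\qquad \|\hat Q-Q^*\|_\mu=\mathbb E_\mu|\hat Q-Q^*|,\qquad \operatorname{Reg}(\hat\pi)=\mathbb E_{s\sim\mu}\big[V^*(s)-V^{\hat\pi}(s)\big].$$

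Throughout, $T\ge d$. Let $B_{(1)}\ge\dots\ge B_{(T)}$ be the ordered batch sizes, let $B_{(T+1)}=1$, and define

$$\mathcal E=\max_{d\le m\le T+1}\frac{d}{m\sqrt{B_{(m)}}}.\tag{III.1}$$

## IV. Main Results

### A. A Lower Bound for Every Batch Schedule

We begin with two standard conditions on the MDP.

**Assumption A1 (Realizability).** We have $\|\phi(s,a)\|_1\le1$ for all $(s,a)$, and $Q^*=Q_{\theta^*}$ for some $\theta^*\in\Theta=[-W,W]^d$, where $W\ge1$.

**Assumption A2 (Concentrability).** If the initial state is drawn from the state marginal of $\mu$, then under every randomized, nonstationary Markov policy the law of the state-action pair at each time $j\ge0$ is at most $C\mu$.

The constants $W$ and $C$ are known. We assume no Bellman completeness, action gap or Hurwitz condition. The lower bound also uses the following assumption on learning parity with noise (LPN).

**Assumption A3 (Subexponential LPN).** Draw a uniform secret $s\in\mathbb F_2^n$. An LPN sample is $(v,(-1)^{v\cdot s}e)$, where $v\in\mathbb F_2^n$ is uniform and $e$ is an independent sign with mean $1/2$. There is $a_0>1/2$ such that, for all large $n$, no circuit of size at most $2^{n^{a_0}}$ distinguishes independent LPN samples from uniform pairs with advantage above $2^{-n^{a_0}}$.

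The best known attacks take time $2^{O(n/\log n)}$ [24]. Assumptions with exponent just above $1/2$ are used in cryptography [25].

We model procedures as randomized Boolean circuits, which covers polynomial-time algorithms. A circuit outputs a function by evaluating it, given the data and an argument.

**Theorem 1.** *Suppose Assumption A3 holds. Fix $\gamma,\delta\in(0,1)$ and an integer $K\ge1$. For every sufficiently large $d$ and every schedule with $d\le T\le N\le d^K$, there is a finite family of MDPs with common $\mathcal S,\mathcal A,\phi,\mu$ that satisfy A1 and A2 with $W=2H$ and $|\mathcal A|\le C\le d^\delta$. Every circuit of size at most $d^K$ obeys the following bounds.*

1. *If it outputs $\hat J$, $\hat Q$ or $\hat\pi$, then on some member of the family its error is at least $d^{-\delta}\mathcal E$ with probability at least $1/2-o(1)$.*
2. *If it outputs an interval that covers $J^*$ with probability at least $1-\alpha$ on every member, then on some member its length is at least $d^{-\delta}\mathcal E$ with probability at least $1-2\alpha-o(1)$.*

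*The $o(1)$ terms vanish as $d\to\infty$, uniformly over schedules and circuits.*

For constant batches, $\mathcal E\ge B^{-1/2}$. No polynomial number of additional iterations removes this floor. It also binds adaptive rules whose batches never exceed $B$, since they can be run on data from the constant schedule.

The floor is computational. The classical double-sampling estimator [8] is not subject to it.

**Proposition 1.** *Suppose A1 and A2 hold and $B_t\equiv2$. Let $\alpha\in(0,1/2)$ and $\iota=\log(4N/\alpha)$. An exhaustive search over $N^d$ parameters returns $\tilde\theta$ such that, with probability at least $1-\alpha$,*

$$\|Q_{\tilde\theta}-Q^*\|_\mu=O\big(C^{3/2}H^2W\sqrt{d\iota/N}\big).$$

#### 1) Proof Sketch

Let $m$ attain the maximum in (III.1). We build roughly $d$ separate chains of states, each of mass slightly below $1/m$. A chain then receives very few of the $m-1$ largest batches.

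A state in a chain contains an LPN challenge, and an action proposes a certificate for its answer. The optimal Q-value is linear in an encoding of the secret, and maximizing it over actions decrypts the challenge. A transition law can therefore carry a chosen expected value while looking uniform.

The rewards carry a signal slightly below $B_{(m)}^{-1/2}$. We arrange that, up to a negligible error, an entire batch of rewards can be simulated from one noisy parity. The transitions carry the correction that makes the Bellman equation exact. A hidden sign $\omega\in\{\pm1\}$ controls the first transition of every chain. The theorem follows from two claims.

**Claim 1.** *Every MDP in the construction satisfies A1 and A2 with the stated constants. Moreover, $J^*=J_0+\omega\varepsilon_*$, where $J_0$ and $\varepsilon_*\ge d^{-\delta}\mathcal E$ are common to the family.*

**Claim 2.** *For a random MDP from the construction, polynomial-size circuits distinguish the data under $\omega=1$ from the data under $\omega=-1$ with advantage $o(1)$.*

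### B. Inference via a Sample-averaged Linear Program

Fix $\alpha\in(0,1/2)$. Set $\iota=\log(4N/\alpha)$ and $\tau_t=3W\sqrt{\iota/B_t}$, and let

$$\hat\theta\in\arg\min_{\theta\in\Theta}\big\{\bar\phi^\top\theta:\ \hat\rho_t(\theta)\le\tau_t\text{ for all }t\le T\big\}.\tag{IV.1}$$

After one variable is introduced for each maximum, this is a linear program with $d+N$ variables and $O(N|\mathcal A|)$ constraints. If it is infeasible, put $\hat\theta=0$. Let $\hat J=\bar\phi^\top\hat\theta$, and let $\hat\pi$ be greedy for $Q_{\hat\theta}$.

**Theorem 2.** *Suppose A1 and A2 hold, and put $r_T=100\,CHW\iota^{5/2}\mathcal E$. For every schedule, with probability at least $1-\alpha$,*

$$J^*\in[\hat J,\hat J+r_T],\qquad \|Q_{\hat\theta}-Q^*\|_\mu\le2r_T,\qquad \operatorname{Reg}(\hat\pi)\le2CHr_T.$$

The interval is valid in finite samples and requires no variance estimate. For the parameters of Theorem 1, the upper and lower bounds differ by a factor $d^{O(\delta)}$, and $\delta$ is arbitrary.

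For slowly growing schedules, an averaged recursion with $O(d)$ memory is enough. Start at $\theta_1=0$, let $a_{t,i}$ be greedy for $Q_{\theta_t}$ at $S'_{t,i}$, and set

$$\theta_{t+1}=\Pi_\Theta\Big[\theta_t-\eta\Big\{\phi(Z_t)+2CH\,\mathbf 1\{\hat\rho_t(\theta_t)>0\}\Big(\frac\gamma{B_t}\sum_i\phi(S'_{t,i},a_{t,i})-\phi(Z_t)\Big)\Big\}\Big].\tag{IV.2}$$

Here $\Pi_\Theta$ is Euclidean projection and $\eta=W\sqrt{d/T}/(5CH)$.

**Proposition 2.** *Under A1 and A2, the average $\bar\theta_T=T^{-1}\sum_{t\le T}\theta_t$ satisfies*

$$\mathbb E\|Q_{\bar\theta_T}-Q^*\|_\mu\le5CHW\Big(\sqrt{d/T}+\frac1T\sum_tB_t^{-1/2}\Big).$$

For $B_t=B\lceil t^\beta\rceil$ with $\beta<1$ and $dB_T\le T$, this bound is $O(CHW\mathcal E)$. On these schedules, (IV.2) is therefore essentially as accurate as any efficient method.

## V. Comparison of Batch Schedules

The two theorems reduce schedule design to the evaluation of (III.1). Up to the factors above, accuracy $\epsilon$ is attainable in polynomial time exactly when

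$$T+1\ge d/\epsilon\qquad\text{and}\qquad B_{(m)}\ge\Big(\frac d{m\epsilon}\Big)^2\ \text{ for }d\le m\le T.$$

A few batches must be very large, and many more may be small.

**Corollary 1.**

1. *Every schedule has $\mathcal E\ge\sqrt{d/N}$.*
2. *If $B_t=B\lceil t^\beta\rceil$ with $\beta\ge0$ and $T\ge2d$, then $\mathcal E\asymp\sqrt{T/N}+d/T\ge(d/N)^{1/3}$. The constants depend only on $\beta$.*
3. *If $B_t$ is the largest power of two dividing $t$, then $\mathcal E\le\sqrt{2d(1+\log_2N)/N}$ for every $T\ge d$.*

*Proof.* The first part follows from $dB_{(d)}\le N$.

For the second, $B_{(m)}\asymp N/T$ when $m\le T/2$, and the terms with $m>T/2$ are at most $2d/T$. The choices $m=d$ and $m=T+1$ give the matching lower bound. Finally, $x+y\ge x^{2/3}y^{1/3}$ for $x,y\ge0$.

For the third, $\lfloor T/2^j\rfloor$ batches have size at least $2^j$. Hence $B_{(m)}\ge T/(2m)$ and $\mathcal E\le\sqrt{2d/T}$. Each dyadic size uses at most $T$ samples, so $N\le T(1+\log_2T)$. ∎

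| Schedule | Order of $\mathcal E$ |
|---|---|
| Bounded batches | $1$ |
| $B\lceil t^\beta\rceil$ with $B$ fixed, $0<\beta<1$, $T\ge d^2$ | $N^{-\beta/(2+2\beta)}$ |
| Best constant batch, $B\asymp(N/d)^{2/3}$ | $(d/N)^{1/3}$ |
| $1,2,1,4,1,2,1,8,\dots$ | $\sqrt{d/N}$, up to $\sqrt{\log N}$ |

For example, $\beta=0.3$ performs well in the tabular experiments of [1], but its worst-case rate under LFA is $N^{-3/26}$. The dyadic schedule recovers the exponent $1/2$ without knowing $d$, $T$ or the target accuracy.

## VI. Conclusion

Under linear realizability and concentrability, one explicit function of the batch schedule determines the polynomial-time accuracy of estimation, inference and control. Growing batches are computationally necessary, and a schedule that mixes all dyadic sizes is nearly optimal.

The lower bound is conditional on LPN and is a worst-case statement. It does not exclude an FCLT for a fixed MDP as $N\to\infty$. It shows that, under polynomial schedules, no efficient method reaches a root-$N$ regime uniformly at polynomial sample sizes. The hard instances have $d^{o(1)}$ actions. The case of two actions and the sharp dependence on $C$ and $H$ are not settled here.

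## Appendix

### A. Proof of Theorem 1

Throughout, $d$ is sufficiently large, and "efficient" means computable by a randomized circuit of size polynomial in $d$. Rounding sampling probabilities to $d$ bits changes all laws by $2^{-\Omega(d)}$, which we ignore. The lemmas are proved in Appendix C.

**Parameters.** Let $m$ attain (III.1), and put $B_*=B_{(m)}$. Call the $m-1$ largest batches *large*, breaking ties arbitrarily. The others are *small* and have size at most $B_*$. Set

$$M=\lceil d^{\delta/5}\rceil,\quad p=\lceil10K/\delta\rceil,\quad L=\lceil2K\log_2d\rceil,\quad G=\lfloor d/M\rfloor,\quad \mu_0=\frac1{Mm},\quad \Delta_h=\frac{2^{-h}}{M\sqrt{B_*}}.$$

Fix $a_1\in(1/(2a_0),1)$ and let $k=2\lceil(\log d)^{a_1}\rceil$. Let $q=2^\ell$ be the least power of two with $q\ge k^2$, and put $n=k^2\ell/2$. Then

$$q^{2k}=d^{o(1)},\qquad 2^{n^{a_0}}\text{ eventually exceeds every fixed power of }d.\tag{A.1}$$

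**Polynomials.** Let $\mathcal X$ be the space of $k$-tuples of polynomials over $\mathbb F_q$ of degree less than $k$. Let $\mathcal P$ be the space of polynomials of degree at most $2k-2$. For $x,\sigma\in\mathcal X$, define $x*\sigma=\sum_jx_j\sigma_j\in\mathcal P$.

The additive characters of $\mathcal P$ are

$$\chi_\xi(w)=(-1)^{\operatorname{Tr}\sum_i\xi_iw_i},\qquad\xi\in\mathbb F_q^{2k-1},$$

where $w_0,\dots,w_{2k-2}$ are the coefficients of $w$ and $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Let $\Xi$ be the set of $\xi$ whose Hankel matrix $(\xi_{i+j})_{0\le i,j<k}$ is invertible. It contains the unit vector $\xi^0$ with a one in position $k-1$. Write $\chi=\chi_{\xi^0}$, and define

$$u(w)=\frac{\#\{z\in\mathbb F_q:w(z)=0\}}q,\qquad f(w)=\frac1{|\Xi|}\sum_{\xi\in\Xi}\chi_\xi(w).$$

Both functions approximate the indicator of $w=0$. The first will be linear in the features, and the second will be hidden by LPN.

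**Lemma A.1.** *We have $u(0)=f(0)=1$. For $w\ne0$, we have $u(w)\le2/k$ and $|f(w)|\le2/k$. For $\xi\in\Xi$, we have $\chi_\xi(x*\sigma)=(-1)^{\langle x,\sigma\rangle_\xi}$ for a nondegenerate $\mathbb F_2$-bilinear form on $\mathcal X$.*

**Labels.** Let $\lambda=\gamma/16$ and $\zeta_j=j\lambda/p$ for $0\le j\le p$. Let $l_0,\dots,l_p$ be the Lagrange basis for these nodes, and let $\bar\nu$ be uniform on them. Let $\nu_0$ be the point mass at $1$. For $w\ne0$, define

$$\nu_w(\{\zeta_j\})=\frac{1-f(w)}{p+1}+f(w)\,l_j(1).$$

These weights sum to one. They are nonnegative for large $d$, because $p$ and $\lambda$ are fixed and $|f(w)|\le2/k\to0$. For every $w$ and every real polynomial $\psi$ of degree at most $p$, interpolation gives

$$\int\psi\,d\nu_w=(1-f(w))\int\psi\,d\bar\nu+f(w)\psi(1).\tag{A.2}$$

**States and actions.** Let $\mathcal A=\{a\in\mathcal P:\chi(a)=1\}$. Fix $c_1=0$ and $c_{-1}\in\mathcal P$ with $\chi(c_{-1})=-1$. Then $(y,a)\mapsto c=a+c_y$ is a bijection from $\{\pm1\}\times\mathcal A$ to $\mathcal P$, with $\chi(c)=y$.

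The state space consists of an absorbing sink with zero reward and *cells* $(g,h)$, for $1\le g\le G$ and $0\le h\le L$.

- Cell $(g,0)$ is a single state $o_g$.
- For $h\ge1$, cell $(g,h)$ consists of triples $(x,y,\text{tag})\in\mathcal X\times\{\pm1\}\times\{1,\dots,d^{3K}\}$.

The distribution $\mu$ gives each cell mass $\mu_0$, spread uniformly over its state-action pairs. The sink receives the remaining mass, with a uniform action. Since $m\ge d$ and $L+1\le M$, the sink has mass at least $1-1/M\ge1/2$.

**Rewards and transitions.** Fix $\omega\in\{\pm1\}$. Draw independent uniform keys $\sigma_{g,h}\in\mathcal X$ for $h\ge1$. For a state-action pair in such a cell, put

$$w=c+x*\sigma_{g,h}.$$

Given the keys, draw a label $\zeta\sim\nu_w$ independently for every pair with $1\le h<L$. The sign, keys and labels then stay fixed and specify one member of the family.

For $b\in[-1,1]$, let $D_{g,h}(b)$ be the law on cell $(g,h)$ under which $x$ is uniform, the tag is independent and uniform, and

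$$\mathbb E[y\mid x]=\tfrac b2\,\chi(x*\sigma_{g,h}).$$

Put $u_0=\max\{u(w):\chi(w)=-1\}$, $\bar u=(1+u_0)/2$ and $\kappa=(1-u_0)/4$. By Lemma A.1, $\kappa\ge1/8$. The MDP is defined by the following table. Given the pair, the reward and next state are independent.

| Cell | Reward | Next state |
|---|---|---|
| $(g,0)$ | $0$ | $D_{g,1}(\omega\mathbf 1\{a=0\})$ |
| $(g,h)$, $1\le h<L$ | Bernoulli$(\frac12+\Delta_h\zeta)$ | $D_{g,h+1}(b)$, with $b=\dfrac{2(u(w)-\zeta)}{\gamma\kappa}$ |
| $(g,L)$ | Bernoulli$(\frac12+\Delta_Lu(w))$ | sink |

If $w=0$, then $b=0$. Otherwise $u(w)$ and $\zeta$ both lie in $[0,\lambda]$, so $|b|\le1$.

**Proof of Claim 1.** At a state $(x,y,\text{tag})$ with key $\sigma$, the polynomial $w$ ranges over the set $\{w:\chi(w)=y\chi(x*\sigma)\}$ as the action varies. Therefore

$$\max_au(w)=\bar u+\frac{1-u_0}2\,y\,\chi(x*\sigma).$$

The mean of this maximum under $D_{g,h}(b)$ is $\bar u+\kappa b$.

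Define $\vartheta_L=1/2$ and $\vartheta_h=\frac12+\gamma(\vartheta_{h+1}+\Delta_{h+1}\bar u)$ for $1\le h<L$. We show by backward induction that

$$Q^*=\vartheta_h+\Delta_hu(w)\quad\text{on cell }(g,h),\ h\ge1.\tag{A.3}$$

This is immediate for $h=L$. For $h<L$, the Bellman equation gives

$$Q^*=\tfrac12+\Delta_h\zeta+\gamma\big(\vartheta_{h+1}+\Delta_{h+1}(\bar u+\kappa b)\big)=\vartheta_h+\Delta_h\zeta+\Delta_h(u(w)-\zeta),$$

as required. At the start states,

$$Q^*(o_g,a)=\vartheta_0+\omega\Delta_*\mathbf 1\{a=0\},\qquad\vartheta_0=\gamma(\vartheta_1+\Delta_1\bar u),\quad\Delta_*=\gamma\kappa\Delta_1.\tag{A.4}$$

Under $\mu$, the polynomial $w$ is uniform within each cell, whatever the key. Hence $J^*=J_0+\omega\varepsilon_*$ for a constant $J_0$. Since $|\mathcal A|\le M$,

$$\varepsilon_*=\frac{G\mu_0\Delta_*}{|\mathcal A|}\ge\frac d{2M}\cdot\frac1{Mm}\cdot\frac\gamma{16M\sqrt{B_*}}\cdot\frac1M=\frac{\gamma\,\mathcal E}{32M^4}\ge d^{-\delta}\mathcal E.$$

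To verify A1, give each cell its own block of features, which vanish outside that cell. For $o_g$, use the indicators of $a=0$ and $a\ne0$. For $h\ge1$, use an intercept equal to $1/2$, with coefficient $2\vartheta_h$. Add one coordinate for each $(z,v)\in\mathbb F_q\times\mathbb F_q^k$:

$$\phi_{z,v}=\frac{\mathbf 1\{c(z)=\sum_jx_j(z)v_j\}}{2q^{k+1}},\qquad\theta^*_{z,v}=2q^k\Delta_h\,\mathbf 1\{v=\sigma_{g,h}(z)\}.$$

Here $\sigma_{g,h}(z)$ is the vector of evaluations at $z$. The inner product equals (A.3). The features do not depend on any hidden quantity, and $\|\phi\|_1\le1$.

We have $\|\theta^*\|_\infty\le2H$, because $0\le Q^*\le H$, $0\le\vartheta_h\le H$ and $q^k\le M$. By (A.1), each chain uses $L(q^{k+1}+1)+2\le M$ coordinates. Pad with zeros to dimension $d$.

To verify A2, note that a trajectory advances one cell at each step. Each cell therefore has probability at most $\mu_0$ at every time. Each $D_{g,h}(b)$ has density at most $3/2$ relative to the uniform law on its cell, and the sink has $\mu$-mass at least $1/2$. Thus A2 holds with $C=2|\mathcal A|=q^{2k-1}\le d^\delta$. ∎

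Claim 2 needs two more lemmas. The first simulates a small batch from one bit. The second allows for what the large batches reveal.

**Lemma A.2.** *For $1\le h<L$ and $B'\le B_*$, there are efficiently samplable laws $\Gamma_1,\Gamma_{-1}$ on $\{0,1\}^{B'}$ with the following property. For every $w$, the outputs of these two experiments are within total variation distance $M^{-p}$:*

- *draw $\zeta\sim\nu_w$, and then $B'$ independent Bernoulli$(\frac12+\Delta_h\zeta)$ variables;*
- *draw a sign $Y$ with mean $f(w)/2$, and then sample from $\Gamma_Y$.*

**Lemma A.3.** *Fix $x_1,\dots,x_j\in\mathcal X$ with $j\le k/4$, and fix $\xi^{(1)},\dots,\xi^{(N)}\in\Xi$. Let $\sigma\in\mathcal X$ be uniform. In the real experiment, reveal $x_1*\sigma,\dots,x_j*\sigma$ and $N$ conditionally independent pairs $(x_i',y_i')$, where $x_i'$ is uniform and $y_i'$ is a sign with*

$$\mathbb E[y_i'\mid x_i',\sigma]=\tfrac12\chi_{\xi^{(i)}}(x_i'*\sigma).$$

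*In the ideal experiment, replace the $y_i'$ by independent fair signs. Under A3, an efficient circuit distinguishes the experiments with advantage at most $2^{-n^{a_0}}$.*

**Proof of Claim 2.** We start with three simplifications.

First, the probability that some cell receives more than $k/4$ large batches is at most $d(m\mu_0)^{k/4}=dM^{-k/4}=o(1)$. The assignment of batches to cells or the sink is independent of all hidden quantities. We condition on an assignment for which this event does not occur.

Second, we draw a fresh label for each batch. This agrees with the true experiment unless two of the $Z_t$ have the same tag. That event has probability at most $T^2d^{-3K}=o(1)$.

Third, we replace all rewards in the cells $(g,L)$ by fair coins. This costs at most $N\Delta_L=o(1)$ in total variation.

Now say that a cell $(g,h)$ with $h\ge1$ is *erased* once the following changes have been made.

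- The next states of all batches drawn in $(g,h-1)$ are independent and uniform on $(g,h)$.
- If $h<L$, each small batch drawn in $(g,h)$ has an independent reward vector with law $(\Gamma_1+\Gamma_{-1})/2$.

For each $g$, erase the cells in the order $h=L,\dots,1$. Consider the step that erases $(g,h)$, and write $\sigma=\sigma_{g,h}$.

At this point, transitions out of $(g,h)$ are already uniform or lead to the sink. The label of a batch in this cell therefore affects only its rewards. If $h<L$, generate the rewards of each small batch in the cell by the second experiment of Lemma A.2. This costs at most $M^{-p}$ per batch. Call the result the intermediate experiment.

We simulate the intermediate experiment from the input of Lemma A.3, drawing all other keys ourselves.

1. *Large batches in $(g,h)$, for $h<L$.* Draw their state-action pairs, and use their $x$-components as $x_1,\dots,x_j$. The revealed values determine $w$, so their labels and rewards can be generated exactly.

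2. *Small batches in $(g,h)$, for $h<L$.* For each batch, draw $\xi\in\Xi$ uniformly and use a pair $(x',y')$ with that index. Draw a uniform $c\in\mathcal P$ and a uniform tag. Together with $x'$, these specify a uniform state-action pair, independent of $\xi$. The sign $Y=y'\chi_\xi(c)$ satisfies
$$\mathbb E[Y\mid x',c,\sigma]=\tfrac12f(c+x'*\sigma).$$
Draw the rewards from $\Gamma_Y$.

3. *Transitions from $(g,h-1)$.* The required $b$ is known, since it depends only on $\omega$ or on the previous cell's key and label. For each next state, use a pair $(x',y')$ with index $\xi^0$. Multiply $y'$ by an independent sign of mean $b$, and add a uniform tag. The result has law $D_{g,h}(b)$.

Nothing else depends on $\sigma$. The simulation uses at most $N$ pairs, and it is efficient by (A.1). On real input it produces the intermediate experiment. On ideal input it produces the experiment with $(g,h)$ erased. Apply Lemma A.3 conditionally on the chosen $x_1,\dots,x_j$ and indices $\xi$.

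There are $GL\le d$ erasures, and Lemma A.2 is used at most once per batch. The total advantage is at most

$$o(1)+TM^{-p}+d\,2^{-n^{a_0}}=o(1).$$

After all erasures, the data do not depend on $\omega$. This proves the claim. ∎

**Completion of the proof.** Take $\omega$ uniform. Each kind of output gives an efficient guess of $\omega$.

- From $\hat J$, guess $1$ exactly when $\hat J\ge J_0$.
- From $\hat Q$, guess $1$ exactly when $G^{-1}\sum_g\hat Q(o_g,0)\ge\vartheta_0$.
- From $\hat\pi$, guess $1$ exactly when $\hat\pi(o_g)=0$ for at least half of the chains.

By Claim 1 and (A.4), a wrong guess forces an error of at least $\varepsilon_*$ in the first two cases. In the third it forces $\operatorname{Reg}(\hat\pi)\ge G\mu_0\Delta_*/2\ge\varepsilon_*$. By Claim 2, each guess is wrong with probability at least $1/2-o(1)$. Some member of the family attains this average, which proves part 1.

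For part 2, the interval contains $J_0-\varepsilon_*$ with probability at least $1-\alpha$ under $\omega=-1$. By Claim 2, it does so with probability at least $1-\alpha-o(1)$ under $\omega=1$. Under $\omega=1$ it also contains $J_0+\varepsilon_*$ with probability at least $1-\alpha$. It therefore contains both points with probability at least $1-2\alpha-o(1)$. Again, some member attains this average. ∎

### B. Proof of Theorem 2

The following comparison, in the style of [12], shows that only positive Bellman residuals need to be controlled.

**Lemma B.1.** *For every $\theta\in\Theta$, with greedy policy $\pi_\theta$,*

$$J^*-\bar\phi^\top\theta\le CH\,\mathbb E_\mu(\rho_\theta)_+,$$

$$\|Q_\theta-Q^*\|_\mu\le\bar\phi^\top\theta-J^*+2CH\,\mathbb E_\mu(\rho_\theta)_+,$$

$$\operatorname{Reg}(\pi_\theta)\le CH\|Q_\theta-Q^*\|_\mu.$$

Given $Z_t$, the variables $\rho_{t,i}(\theta)$ are independent, have mean $\rho_\theta(Z_t)$, and lie in an interval of length $3W$. By Hoeffding's inequality, each one-sided deviation of $\hat\rho_t(\theta)$ by $\tau_t$ has probability at most $e^{-2\iota}$. Since $\rho_{\theta^*}=0$, the parameter $\theta^*$ is feasible with probability at least $1-\alpha/2$.

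Let $\mathcal N\subset\Theta$ be a grid of $N^d$ points that covers $\Theta$ within sup-norm distance $W/N$. The residuals are $2$-Lipschitz in this norm. Moving to the nearest grid point therefore changes them by at most $2W/N\le\min_t\tau_t$.

Put $\epsilon_m=3W\sqrt{\iota/B_{(m)}}$. Fix $m\le T$ and $\theta'\in\mathcal N$ such that

$$\mu(\rho_{\theta'}>3\epsilon_m)>4d\iota/m.$$

Each of the $m$ largest batches has $\tau_t\le\epsilon_m$. Independently, each therefore satisfies $\hat\rho_t(\theta')>2\epsilon_m$ with probability at least $2d\iota/m$. The probability that none does is at most $e^{-2d\iota}$. The union bound over $m$ and $\theta'$ costs $TN^de^{-2d\iota}\le\alpha/2$.

If $\theta$ is feasible, its nearest grid point has $\hat\rho_t\le2\epsilon_m$ on all of these batches. Outside the exceptional event, every feasible $\theta$ thus satisfies

$$\mu(\rho_\theta>4\epsilon_m)\le\frac{4d\iota}m\qquad(1\le m\le T).$$

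Also $\rho_\theta\le3W\le4\epsilon_{T+1}$. Integrating the tail gives

$$\mathbb E_\mu(\rho_\theta)_+\le4\epsilon_d+16d\iota\sum_{m=d}^T\frac{\epsilon_{m+1}-\epsilon_m}m.$$

Let $e_0=3W\sqrt\iota\,\mathcal E$. By (III.1), $\epsilon_m\le e_0m/d$ for $d\le m\le T+1$. Summation by parts bounds the sum by

$$\frac{\epsilon_{T+1}}T+\sum_{m=d+1}^T\frac{\epsilon_m}{m(m-1)}\le\frac{e_0}d(3+\log T)\le\frac{2\iota e_0}d.$$

Since $\iota\ge2$, we obtain $\mathbb E_\mu(\rho_\theta)_+\le33\iota^2e_0\le100\,W\iota^{5/2}\mathcal E$.

Apply this bound to $\hat\theta$. Feasibility of $\theta^*$ gives $\hat J\le J^*$, and Lemma B.1 yields all three conclusions. ∎

### C. Proof of Main and Preliminary Lemmas

#### 1) Proof of Lemma A.1

The values at zero are immediate. A nonzero $w$ has at most $2k-2$ roots, so $u(w)\le2k/q\le2/k$.

The Hankel determinant is a polynomial of degree $k$ in $\xi$, and it is nonzero at $\xi^0$. By the Schwartz–Zippel lemma, at most a fraction $k/q$ of all $\xi$ lie outside $\Xi$. For $w\ne0$, the sum of $\chi_\xi(w)$ over all $\xi$ is zero. Hence $|f(w)|\le(k/q)/(1-k/q)\le2/k$.

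Identify polynomials with their coefficient vectors, and let $\mathsf H_\xi$ be the Hankel matrix. Then $\langle x,\sigma\rangle_\xi=\operatorname{Tr}\sum_jx_j^\top\mathsf H_\xi\sigma_j$. This form is nondegenerate because $\mathsf H_\xi$ is invertible and the trace form is nondegenerate. ∎

#### 2) Proof of Lemma A.2

Encode the rewards as signs $e_i$. All densities and norms are relative to the uniform law on $\{\pm1\}^{B'}$. Put $\tau=2\Delta_h$, so that $\tau\sqrt{B'}\le1/M$. Given $\zeta\in[0,1]$, the density of the batch is

$$\Lambda_\zeta(e)=\prod_i(1+\tau\zeta e_i)=\sum_j\zeta^j\tau^jE_j(e),$$

where $E_j$ is the $j$th elementary symmetric polynomial. Orthogonality gives $\|\tau^jE_j\|_1\le\tau^j\binom{B'}j^{1/2}\le M^{-j}$.

Let $\bar\Lambda=\int\Lambda_\zeta\,d\bar\nu$. By (A.2), the terms with $j\le p$ cancel in the following difference. The remaining moment differences are at most $4$ in absolute value. Thus

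$$\Big\|\int\Lambda_\zeta\,d\nu_w-\bar\Lambda-f(w)(\Lambda_1-\bar\Lambda)\Big\|_1\le4\sum_{j>p}M^{-j}\le M^{-p}.\tag{C.1}$$

For $y=\pm1$, define $\Gamma_y^\circ=\bar\Lambda+2y(\Lambda_1-\bar\Lambda)$. Each has integral one. If $\mathbb EY=f(w)/2$, then $\mathbb E\Gamma_Y^\circ=\bar\Lambda+f(w)(\Lambda_1-\bar\Lambda)$.

It remains to remove the negative parts. On the event $|\tau\sum_ie_i|\le1/10$, every $\zeta\in[0,1]$ satisfies $|\log\Lambda_\zeta|\le1/10+M^{-2}\le0.11$. There $\Lambda_\zeta\in[0.89,1.12]$, so both $\Gamma_y^\circ$ are positive.

By Hoeffding's inequality, the complement has probability at most $2e^{-M^2/200}$. Also $\|\Lambda_\zeta\|_2^2=(1+\tau^2\zeta^2)^{B'}\le2$, so $\|\Gamma_y^\circ\|_2\le5\sqrt2$. By Cauchy–Schwarz, the negative part of $\Gamma_y^\circ$ has mass at most $10e^{-M^2/400}$.

Let $\Gamma_y$ be the normalized positive part. Then $\|\Gamma_y-\Gamma_y^\circ\|_1\le20e^{-M^2/400}\le M^{-p}$. Together with (C.1), this proves the total variation bound.

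The density $\Gamma_y$ depends only on the number of ones. It can be sampled by drawing that number and then permuting the coordinates uniformly. ∎

#### 3) Proof of Lemma A.3

The space $\mathcal X$ has dimension $k^2\ell=2n$ over $\mathbb F_2$. The conditions $x_i*\sigma=0$ for $i\le j$ impose at most $j(2k-1)\ell\le n$ linear equations. Choose linearly independent solutions $e_1,\dots,e_n$.

Suppose we are given LPN samples with secret $s$. Draw $\sigma_0\in\mathcal X$ uniformly, and implicitly set $\sigma=\sigma_0+\sum_rs_re_r$. This key is uniform. The values $x_i*\sigma=x_i*\sigma_0$ are known to us.

For $\xi\in\Xi$, Lemma A.1 shows that the linear map $x\mapsto(\langle x,e_r\rangle_\xi)_{r\le n}$ is onto $\mathbb F_2^n$. Given a sample $(v,y)$, draw $x'$ uniformly from the preimage of $v$, and output

$$\big(x',\ y\,\chi_\xi(x'*\sigma_0)\big).$$

The point $x'$ is uniform, and $\chi_\xi(x'*\sigma)=\chi_\xi(x'*\sigma_0)(-1)^{v\cdot s}$. LPN samples therefore produce the real experiment, and uniform samples produce the ideal one. The reduction is efficient, so A3 and (A.1) give the bound. ∎

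#### 4) Proof of Lemma B.1

Let $P^\pi$ be the state-action transition operator of a policy $\pi$. By A2, $\mu(P^\pi)^j\le C\mu$ for all $j\ge0$. For an optimal policy $\pi^*$,

$$Q^*-Q_\theta\le(\rho_\theta)_++\gamma P^{\pi^*}(Q^*-Q_\theta).$$

Iterating gives $\mathbb E_\mu(Q^*-Q_\theta)_+\le CH\,\mathbb E_\mu(\rho_\theta)_+$. This proves the first inequality. The second follows from $|x|=x+2(-x)_+$.

For the third, $\operatorname{Reg}(\pi_\theta)$ is the expected discounted sum of $V^*(s)-Q^*(s,\pi_\theta(s))$ along a trajectory of $\pi_\theta$. By greediness, each term is at most

$$(Q^*-Q_\theta)_+(s,\pi^*(s))+(Q_\theta-Q^*)_+(s,\pi_\theta(s)).$$

By A2, its expectation at each time is at most $C\|Q_\theta-Q^*\|_\mu$. ∎

### D. Additional Results

#### 1) Proof of Proposition 1

Let $\tilde\theta$ minimize $\sum_t\rho_{t,1}(\theta)\rho_{t,2}(\theta)$ over the grid $\mathcal N$. Write $e_\theta=Q_\theta-Q^*$, and let $\pi$ be greedy for $|e_\theta|$. Then $|e_\theta|\le|\rho_\theta|+\gamma P^\pi|e_\theta|$. Iteration, Jensen's inequality and A2 give

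$$\mathbb E_\mu e_\theta^2\le CH^2\,\mathbb E_\mu\rho_\theta^2.\tag{D.1}$$

Put $Y_t(\theta)=\rho_{t,1}(\theta)\rho_{t,2}(\theta)-\rho_{t,1}(\theta^*)\rho_{t,2}(\theta^*)$. Conditional independence gives $\mathbb EY_t=\mathbb E_\mu\rho_\theta^2$, and $|Y_t|\le18W^2$. By A2,

$$\mathbb E\big(\rho_{t,1}(\theta)-\rho_{t,1}(\theta^*)\big)^2\le4C\,\mathbb E_\mu e_\theta^2.$$

Since $|\rho_{t,i}|\le3W$, it follows from (D.1) that $\mathbb EY_t^2\le144(CHW)^2\,\mathbb EY_t$. By Bernstein's inequality and a union bound, with probability at least $1-\alpha$ every $\theta\in\mathcal N$ satisfies

$$\mathbb E_\mu\rho_\theta^2\le\frac2T\sum_tY_t(\theta)+O\Big(\frac{(CHW)^2d\iota}T\Big).$$

The grid point nearest $\theta^*$ has $|Y_t|\le12W^2/N$, so the average of $Y_t(\tilde\theta)$ is at most this value. Now apply (D.1) and $N=2T$. ∎

#### 2) Proof of Proposition 2

Recursion (IV.2) is projected subgradient descent on the convex functions

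$$F_t(\theta)=\phi(Z_t)^\top\theta+2CH\,\hat\rho_t(\theta)_+.$$

The subgradients have Euclidean norm at most $5CH$, and $\|\theta^*\|_2\le W\sqrt d$. Telescoping $\|\theta_t-\theta^*\|_2^2$ gives

$$\sum_t\big(F_t(\theta_t)-F_t(\theta^*)\big)\le5CHW\sqrt{dT}.$$

By Jensen's inequality and Lemma B.1, $\mathbb E[F_t(\theta_t)\mid\theta_t]\ge J^*+\|Q_{\theta_t}-Q^*\|_\mu$. The variable $\hat\rho_t(\theta^*)$ is centered with variance at most $9W^2/(4B_t)$, so $\mathbb EF_t(\theta^*)\le J^*+3CHWB_t^{-1/2}$. Sum these inequalities and use convexity of the norm. ∎

## References

[1] S. K. Panda, R. Liu and Y. Xiang. Asymptotic analysis of sample-averaged Q-learning. arXiv:2410.10737.

[2] X. Li, W. Yang, J. Liang, Z. Zhang and M. I. Jordan. A statistical analysis of Polyak-Ruppert averaged Q-learning. *AISTATS*, 2023.

[3] S. K. Panda, T. Li, R. Liu and Y. Xiang. Online statistical inference of constant sample-averaged Q-learning. arXiv:2603.26982.

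[4] A. Rubtsov, S. Samsonov, V. Ulyanov and A. Naumov. Gaussian approximation for asynchronous Q-learning. arXiv:2604.07323.

[5] J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.

[6] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

[7] T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

[8] L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

[9] D. Kane, S. Liu, S. Lovett and G. Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444.

[10] N. Golowich, A. Moitra and D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. *FOCS*, 2024.

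[11] D. Rohatgi and D. J. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632.

[12] D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 2003.

[13] D. P. de Farias and B. Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research*, 2004.

[14] V. V. Desai, V. F. Farias and C. C. Moallemi. Approximate dynamic programming via a smoothed linear program. *Operations Research*, 2012.

[15] F. Lu, P. G. Mehta, S. P. Meyn and G. Neu. Convex Q-learning. *American Control Conference*, 2021.

[16] Y. Hu, S. Zhang, X. Chen and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*, 2020.

[17] S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory*, 2009.

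[18] A. Abboud, A. Rubinstein and R. Williams. Distributed PCP theorems for hardness of approximation in P. *FOCS*, 2017.

[19] A. R. Klivans and A. A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences*, 2009.

[20] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[21] Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 2015.

[22] M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.

[23] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[24] A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 2003.

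[25] Y. Yu, J. Zhang, J. Weng, C. Guo and X. Li. Collision resistant hashing from sub-exponential learning parity with noise. *ASIACRYPT*, 2019.
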